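# ON THE BIAS OF A SINGLE RUN OF GENERALIZED SPLITTING AS THE EVENT BECOMES RARER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalized splitting returns a random number of dependent states from a rare set, and a state picked at random among them is generally biased. Known bounds control this bias by increasing the number of runs. We keep the number of runs fixed and let the event become rarer. Suppose that the expected population stays bounded above and below over the $\tau$ levels. Suppose also that each Markov kernel contracts centered functions in $L^2$ by a factor $\lambda$ with $\lambda+\cdots+\lambda^s<\sqrt s$, where $s$ is the splitting factor. We prove that one nonempty run then has total variation bias $O((\ln\tau)/\tau)$, and that $k\ge2$ nonempty runs have bias $O(1/(k\tau))$. We identify the leading terms and show that both orders are attained. Neither reversibility nor minorization is needed. A spectral gap alone does not suffice: for $s=2$ our condition covers $\lambda\le0.79$, while for every $\lambda\in[0.85,1)$ there are problems for which the bias of one run does not vanish.

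## 1 INTRODUCTION

We consider sampling from a distribution conditional on an event $B$ of very small probability $p$. The generalized splitting (GS) algorithm of Botev and Kroese (2012) moves a branching population through $\tau$ nested sets, with $\tau$ of order $\ln(1/p)$, and returns a random number $M$ of states in $B$.

L'Ecuyer, Botev, and Kroese (2018) showed that the mean measure of these states is proportional to the conditional distribution $\mathbb Q$. They also showed that a state picked at random among them need not have law $\mathbb Q$, because the states depend on $M$. For $n$ pooled runs and arbitrary kernels, they bounded the total variation bias by $O(1/(p\sqrt n))$. Botev and L'Ecuyer (2020) obtained the bound $c_1/k$ for $k$ nonempty runs, where $c_1$ depends on the relative variance of $M$. They found faster rates in the budget when runs continue until enough states are collected. All these results make the bias small by making the number of runs large.

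The two-level experiment in the 2018 paper suggests another question. With one resampling scheme a single run is already almost exact, and with another it is badly biased. *What happens to the bias of a single run when levels are added?* One might expect it to accumulate.

We show that it vanishes, provided the levels are balanced and the kernels contract strongly enough (Assumptions 1 and 2 below). Let $K=\mathbb E[M\mid M>0]$, which is then of order $\tau$. The bias on a set $A\subseteq B$ has leading term

$$-\,b(A)\,\frac{\ln\tau}{K}\quad\text{for one nonempty run},\qquad -\frac{b(A)}{(k-1)K}\quad\text{for $k\ge2$ nonempty runs},$$

where $b(A)$ is an explicit covariance that stays bounded as $\tau$ grows. Under these assumptions, this improves the bound $c_1/k$ by a factor of order $\tau$ for $k\ge2$. For $k=1$, that bound is vacuous when $\tau$ is large.

The qualitative picture comes from critical branching processes, whose surviving populations are large and spread according to a fixed law. Such Yaglom-type theorems were proved by Holte (1982) and Harris et al. (2022) in the time-homogeneous case, and by Dolgopyat et al. (2018) for finitely many types with time-dependent rates. They do not give the size of the bias. We will see that its leading term for one run comes from atypically small populations, which these limits do not resolve.

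For interacting particle systems of fixed size, time-uniform bounds under strong mixing conditions are classical (Del Moral 2004). Le Fay, Chopin, and Vihola (2026) give finite-sample bounds for the related waste-free sampler under a spectral gap, with chain lengths that grow with the number of levels. Here the chain length stays equal to $s$.

We borrow three tools. Proposition 1 is a variant of the $L^p$ stability estimates of Schweizer (2012). Writing $1/M$ as an integral of a generating function is standard for a uniformly chosen individual; see Cheek and Johnston (2023). Following the reciprocal of a survival probability through the generations is also standard; see Kersting (2020).

Section 2 recalls the algorithm and states the assumptions. Section 3 proves the expansions. Section 4 contains three examples, including the two schemes of the 2018 paper, and Section 5 concludes.

## 2 THE GENERALIZED SPLITTING METHOD

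Let $Y$ be a random element of a measurable space, $S$ an importance function, and $\gamma_1<\cdots<\gamma_\tau$ the levels, with $\tau\ge2$. Put $B_t=\{S>\gamma_t\}$ and $B=B_\tau$. Let $\pi_t$ be the law of $Y$ given $Y\in B_t$, so that $\mathbb Q=\pi_\tau$, and let $\rho_{t+1}=\pi_t(B_{t+1})$. For each $t<\tau$, we are given a Markov kernel $\kappa_t$ on $B_t$ that preserves $\pi_t$. The splitting factor is an integer $s\ge2$.

**Algorithm 1 (one run of GS).**

1. Draw $Y$. Set $\mathscr Y_1=\{Y\}$ if $Y\in B_1$, and $\mathscr Y_1=\emptyset$ otherwise.
2. For $t=1,\dots,\tau-1$, start from each $Y_0\in\mathscr Y_t$ an independent chain $Y_1,\dots,Y_s$ with kernel $\kappa_t$. Put in $\mathscr Y_{t+1}$ each $Y_j$, $1\le j\le s$, that lies in $B_{t+1}$.
3. Return the multiset $\mathscr Y_\tau$ and its size $M$.

By stationarity, $\mathscr Y_t$ has mean measure
$$\mu_t=s^{t-1}\,\mathbb P[Y\in\cdot\cap B_t]=m_t\pi_t,\qquad m_t=\mathbb E|\mathscr Y_t|$$
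(L'Ecuyer, Botev, and Kroese 2018, Proposition 2). We write $m=m_\tau$, $q=\mathbb P[M>0]$, and $K=m/q$.

**Assumption 1.** For some $L$, we have $1/L\le m_t\le L$ for all $t$.

**Assumption 2.** For all $t<\tau$ and $\phi\in L^2(\pi_t)$,
$$\operatorname{Var}_{\pi_t}(\kappa_t\phi)\le\lambda^2\operatorname{Var}_{\pi_t}(\phi),\tag{1}$$
where $\lambda>0$ satisfies $\theta_0:=(\lambda+\cdots+\lambda^s)/\sqrt s<1$.

Assumption 1 makes precise the usual tuning rule $\rho_t\approx1/s$, and gives $p\asymp s^{-\tau}$. For any $\lambda<1$, the condition $\theta_0<1$ holds once $s\ge(1-\lambda)^{-2}$. For $s=2$, it holds when $\lambda\le0.79$.

Let $\mathbb Q^{(k)}$ be the law of a state picked uniformly from the union of $k$ independent runs, each conditioned to be nonempty. Let $\mathbb Q_n$ be the corresponding law for $n$ ordinary runs, conditional on their union being nonempty. Thus $\mathbb Q_1=\mathbb Q^{(1)}$. For measurable $A\subseteq B$, let $H(A)$ count the states of $\mathscr Y_\tau$ in $A$, and define
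$$b(A)=\frac1m\,\mathbb E\big[(H(A)-\mathbb Q(A)M)\,M\big].$$

## 3 PROPERTIES OF A LONG RUN

Assumptions 1 and 2 hold throughout this section. All constants, including those implied by $O(\cdot)$ and $\asymp$, depend only on $s$, $\lambda$, and $L$.

For a function on $B_t$, $\|\cdot\|_\beta$ is the $L^\beta(\mu_t)$ norm. Functions on $B_{t+1}$ are extended by zero to $B_t$. The symbol $\mathbb E_t$ denotes integration over a chain $(Y_0,\dots,Y_s)$ with kernel $\kappa_t$ and initial measure $\mu_t$, so that every $Y_j$ has marginal $\mu_t$. Note that $\mu_{t+1}=s\mu_t$ on $B_{t+1}$.

### 3.1 Forgetting Along an Ancestral Line

The mean operator $T_t\phi=\sum_{j=1}^s\kappa_t^j\phi$ maps functions on $B_{t+1}$ to functions on $B_t$. Its adjoint with respect to $\mu_t$ and $\mu_{t+1}$ is
$$R_tg=\frac1s\sum_{j=1}^s(\kappa_t^*)^jg\,\Big|_{B_{t+1}},$$
where $\kappa_t^*$ is the adjoint of $\kappa_t$ in $L^2(\pi_t)$. The operator $R_t$ is positive and $R_t1=1$. For $t\le u$, put $T_{t,u}=T_t\cdots T_{u-1}$ and $R_{t,u}=R_{u-1}\cdots R_t$. Then $h_t=T_{t,\tau}1$ is the expected number of returned descendants of a state at level $t$. Define
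$$\nu_t(g)=\pi_\tau(R_{t,\tau}g)=\mu_t(gh_t)/m .$$

**Proposition 1.** There are $\alpha\in(2,3)$ and $\theta<1$ with the following property. Let $\alpha'=\alpha/(\alpha-1)$ and $r=2\alpha/(\alpha-2)$. For $\beta\in\{\alpha',2,r\}$ and $t\le u$,
$$|\nu_t(g)|\le C\|g\|_\beta,\qquad \|R_{t,u}g-\nu_t(g)\|_\beta\le C\theta^{u-t}\|g\|_\beta .\tag{2}$$
Moreover, for $\phi\ge0$,
$$\|h_t\|_\alpha\le C,\qquad \|T_{t,u}\phi\|_\alpha\le C\mu_u(\phi)+C\theta^{u-t}\|\phi\|_\alpha.\tag{3}$$

*Proof.* The adjoint $\kappa_t^*$ also satisfies (1), and $\mu_{t+1}\le s\mu_t$. Hence
$$\|R_tg-\pi_{t+1}(R_tg)\|_2\le\|R_tg-\pi_t(g)\|_2\le\theta_0\|g-\pi_t(g)\|_2 .$$
Let $c_u=\pi_u(R_{t,u}g)$. The map $g\mapsto R_{t,u}g-c_u$ has norm at most $\theta_0^{u-t}$ on $L^2$, at most $2$ on $L^\infty$, and at most $2s^{u-t}$ on $L^1$. By the Riesz–Thorin theorem, its norm on $L^\beta$ decays geometrically for each finite $\beta\ge2$, and for $\beta<2$ close enough to 2. Choose $\alpha'\in(3/2,2)$ in this range. Then
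$$|c_{u+1}-c_u|=|\pi_{u+1}(R_u(R_{t,u}g-c_u))|\le C\theta^{u-t}\|g\|_\beta .$$
Since $c_t=\pi_t(g)$ and $c_\tau=\nu_t(g)$, summing gives (2). The dual of (2) for $\beta=\alpha'$ says that $\|h_t\|_\alpha\le C$ and $\|T_{t,u}\phi-h_t\mu_u(\phi)/m\|_\alpha\le C\theta^{u-t}\|\phi\|_\alpha$. This gives (3). □

From now on, $\delta=1-2/\alpha\in(0,1/3)$.

### 3.2 Marking the Returned States

Mark each returned state independently with probability $\epsilon\in(0,1)$. Call a state at an earlier level marked if it has a marked descendant. Let $v_t(y)$ be the probability that a state $y$ at level $t$ is marked, and put $x_t=\mu_t(v_t)$. Then
$$x_\tau=m\epsilon,\qquad x_1=U(\epsilon):=1-\mathbb E[(1-\epsilon)^M].$$

Let $Z$ be the number of marked states among $Y_1,\dots,Y_s$. Given the chain, $Z$ is a sum of independent Bernoulli variables with means $v_{t+1}(Y_j)$. We have $v_t\le T_tv_{t+1}$, $x_t=\mathbb E_t\mathbb I(Z\ge1)$, and $x_{t+1}=\mathbb E_tZ$. In particular, $x_t$ is nondecreasing in $t$. Define
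$$d_t=\mathbb E_t\binom Z2=\sum_{1\le i<j\le s}\mathbb E_t[v_{t+1}(Y_i)v_{t+1}(Y_j)].$$
Below, $\epsilon_0>0$ is a small constant, which we decrease finitely many times.

**Proposition 2.** For $\epsilon\le\epsilon_0$,
$$\|v_t\|_\alpha\le Cx_t,\qquad 0\le x_{t+1}-x_t\le d_t\le Cx_{t+1}^2.\tag{4}$$
Both $x_{t+1}-x_t$ and $\mathbb E_t\mathbb I(Z\ge2)$ equal $d_t+O(x_{t+1}^{2+\delta})$, and
$$x_t\asymp(1/\epsilon+\tau-t)^{-1}.\tag{5}$$

*Proof.* We have $x_{t+1}-x_t\le d_t\le C\|v_{t+1}\|_\alpha^2$. Since $v_t\le\epsilon h_t$, we also have $\|v_t\|_\alpha\le C\epsilon$.

Fix $l$ so that the coefficient $C\theta^l$ in (3) is at most $1/4$. We show by backward induction that $\|v_t\|_\alpha\le\Lambda x_t$ for a large constant $\Lambda$. If this holds at the levels above $t$, then $x_{i+1}-x_i\le C\Lambda\epsilon x_{i+1}$ for $i\ge t$. For small $\epsilon_0$, it follows that $x_u\le2x_t$ whenever $t\le u\le t+l$. If $t+l>\tau$, then $\|v_t\|_\alpha\le C\epsilon\le2CLx_t$. Otherwise, $v_t\le T_{t,t+l}v_{t+l}$ and (3) give $\|v_t\|_\alpha\le2(C+\Lambda/4)x_t$. Both bounds are at most $\Lambda x_t$ if $\Lambda$ is large enough. This proves (4).

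Both $Z-\mathbb I(Z\ge1)$ and $\mathbb I(Z\ge2)$ differ from $\binom Z2$ by at most $2\binom Z3$. By Hölder's inequality and $v_{t+1}\le1$,
$$\mathbb E_t\binom Z3\le C\mu_{t+1}(v_{t+1}^3)\le C\|v_{t+1}\|_\alpha^\alpha\le Cx_{t+1}^{2+\delta}.$$
This proves the second assertion, and it yields
$$\frac1{x_t}-\frac1{x_{t+1}}=\frac{d_t}{x_{t+1}^2}+O(\epsilon^\delta).\tag{6}$$
The right side is bounded, which gives the lower bound in (5).

For the upper bound we must show that branching really occurs, even if the kernel makes siblings negatively correlated. Work under the probability $\mathbb E_t/m_t$, and put
$$\phi=v_{t+1},\qquad \Sigma=\sum_{j=1}^s\phi(Y_j),\qquad \Psi=\sum_{j=0}^{s-1}\kappa_t^j\phi .$$
The conditional mean of $\Sigma$ given $Y_1$ is $\Psi(Y_1)$, and $T_t\phi=\kappa_t\Psi$. By (1),
$$\operatorname{Var}\Sigma-\operatorname{Var}(T_t\phi)\ge(1-\lambda^2)\operatorname{Var}\Psi .$$
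The identity $(I-\kappa_t)\Psi=(I-\kappa_t^s)\phi$ gives $4\operatorname{Var}\Psi\ge(1-\lambda^s)^2\operatorname{Var}\phi$. Since $\phi$ vanishes outside $B_{t+1}$, the Cauchy–Schwarz inequality gives $\operatorname{Var}\phi\ge(1-\rho_{t+1})\pi_t(\phi)^2$.

Now $\mathbb E_t\Sigma^2=\|v_{t+1}\|_2^2+2d_t$ and $T_t\phi\ge v_t$. Therefore
$$2d_t\ge c(1-\rho_{t+1})x_{t+1}^2+\|v_t\|_2^2-\|v_{t+1}\|_2^2 .$$
Put $\zeta_t=\|v_t\|_2^2/x_t^2$, which is bounded by (4). With (6) and $x_t/x_{t+1}=1+O(\epsilon)$, we obtain
$$2\Big(\frac1{x_t}-\frac1{x_{t+1}}\Big)\ge c(1-\rho_{t+1})+\zeta_t-\zeta_{t+1}-C\epsilon^\delta .$$

Fix $l'$ with $L^2s^{-l'}\le1/2$. By Assumption 1, any $l'$ consecutive $\rho_i$ have product at most $1/2$, so the corresponding terms $1-\rho_i$ sum to at least $1/2$. Summing from $t$ to $\tau-1$ gives $1/x_t\ge1/(m\epsilon)+c'(\tau-t)-C$ for small $\epsilon_0$. This completes the proof of (5). □

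We next follow a state whose competitors are all unmarked. Define the density $g_t\in[0,1]$ by
$$\mu_t(g_t\phi)=\mathbb E\sum_{Y\in\mathscr Y_t}\phi(Y)\,\mathbb I(\text{no other member of }\mathscr Y_t\text{ is marked}).$$
The event in this display splits into a condition on the parent's generation and a condition on the siblings. By the branching property, $g_1=1$ and $g_{t+1}=R_tg_t-\Delta_tg_t$, where
$$\mu_{t+1}(\phi\,\Delta_tg)=\mathbb E_t\Big[g(Y_0)\sum_{j=1}^s\phi(Y_j)V_j\Big],\qquad V_j=1-\prod_{1\le i\le s,\ i\ne j}(1-v_{t+1}(Y_i)).\tag{7}$$
Since $V_j\le\sum_{i\ne j}v_{t+1}(Y_i)$ and $1/r+1/2+1/\alpha=1$, Hölder's inequality and (4) give
$$\|\Delta_tg\|_2\le Cx_{t+1}\|g\|_r.\tag{8}$$

Put $a_t=\nu_t(g_t)$. Then $a_1=1$, and at the last level
$$\mu_\tau(g_\tau\mathbb I_A)=\mathbb E[H(A)(1-\epsilon)^{M-1}],\qquad ma_\tau=U'(\epsilon).\tag{9}$$
The number $a_\tau$ can be very small, so we need estimates relative to $a_t$.

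**Proposition 3.** For $\epsilon\le\epsilon_0$,
$$(1-C\epsilon)a_t\le a_{t+1}\le a_t,\qquad \|g_t\|_r\le Ca_t,\qquad \|g_t-a_t\|_2\le Cx_ta_t.\tag{10}$$

*Proof.* Since $\nu_{t+1}R_t=\nu_t$, (2) and (8) give
$$0\le a_t-a_{t+1}=\nu_{t+1}(\Delta_tg_t)\le C\epsilon\|g_t\|_r .$$
Also $0\le g_u\le R_{t,u}g_t$, so $\|g_u\|_r\le Ca_t+C\theta^{u-t}\|g_t\|_r$. Fix $l$ so that this last coefficient is at most $1/4$ when $u-t=l$.

Suppose that $\|g_i\|_r\le\Lambda a_i$ for all $i<u$. For small $\epsilon_0$, we then have $a_t\le2a_u$ whenever $u-l\le t\le u$. If $u\le l$, then $\|g_u\|_r\le\|1\|_r\le Ca_1\le2Ca_u$. Otherwise, $\|g_u\|_r\le2(C+\Lambda/4)a_u$. For large $\Lambda$ the induction closes, which proves the first two assertions.

Iterating the recursions for $g_t$ and $a_t$ gives
$$g_u-a_u=-\sum_{t=1}^{u-1}(R_{t+1,u}-\nu_{t+1})\Delta_tg_t.\tag{11}$$
By (2) and (8), term $t$ has $L^2$ norm at most $C\theta^{u-t}x_{t+1}a_t$. Here $x_{t+1}\le x_u$ and $a_t\le(1-C\epsilon)^{-(u-t)}a_u$. The resulting geometric series is bounded when $\epsilon_0$ is small. □

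### 3.3 Two Expansions

The first expansion describes how the returned states depend on $M$. Define
$$D_A(\epsilon)=\mathbb E\big[(H(A)-\mathbb Q(A)M)(1-\epsilon)^{M-1}\big],$$
where the integrand is zero when $M=0$.

**Proposition 4.** Uniformly in $A$ and $\epsilon\in(0,1)$, we have $|b(A)|\le C$ and
$$D_A(\epsilon)=-\epsilon\,U'(\epsilon)\,\big(b(A)+O(\epsilon^\delta)\big).$$

*Proof.* Let $\epsilon\le\epsilon_0$. Define $\Gamma_t$, which does not depend on $\epsilon$, by
$$\mu_{t+1}(\phi\Gamma_t)=\mathbb E_t\sum_{j=1}^s\phi(Y_j)\sum_{1\le i\le s,\ i\ne j}h_{t+1}(Y_i).$$
By (3), $\|\Gamma_t\|_2\le C$. Put $e_t=\Delta_tg_t/a_t-\epsilon\Gamma_t$. By (8) and (10), $\|e_t\|_2\le C\epsilon$.

To bound $\|e_t\|_1$, make three successive replacements in (7): $g_t/a_t$ by 1, then $V_j$ by $\sum_{i\ne j}v_{t+1}(Y_i)$, then $v_{t+1}$ by $\epsilon h_{t+1}$. This gives
$$\|e_t\|_1\le C\big(\|g_t/a_t-1\|_2\|v_{t+1}\|_2+d_t+\mu_{t+1}(\epsilon h_{t+1}-v_{t+1})\big).$$
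The last term equals $x_\tau-x_{t+1}$. By (4) and (10), $\|e_t\|_1\le C(\tau-t)\epsilon^2$. Since $1/\alpha'=\delta+(1-\delta)/2$, interpolation yields
$$\|e_t\|_{\alpha'}\le C(\tau-t)\epsilon^{1+\delta}.$$

By (10), we also have $0\le a_t/a_\tau-1\le C\epsilon(\tau-t)(1-C\epsilon)^{-(\tau-t)}$. Insert these estimates in (11) with $u=\tau$, and apply (2) with $\beta=\alpha'$. The factor $\theta^{\tau-t}$ makes the errors summable, so
$$\|g_\tau/a_\tau-1+\epsilon\chi\|_{\alpha'}\le C\epsilon^{1+\delta},\qquad \chi=\sum_{t=1}^{\tau-1}(R_{t+1,\tau}-\nu_{t+1})\Gamma_t,\qquad\|\chi\|_2\le C .$$
By (9),
$$D_A(\epsilon)=\mu_\tau((g_\tau-a_\tau)\mathbb I_A)=-\epsilon U'(\epsilon)\big(\mathbb Q(\chi\mathbb I_A)+O(\epsilon^\delta)\big).$$
On the other hand, $D_A$ is a polynomial with $D_A(0)=0$ and $D_A'(0)=-mb(A)$, while $U'(0)=m$. Hence $b(A)=\mathbb Q(\chi\mathbb I_A)$, which is bounded. For $\epsilon>\epsilon_0$, the claim follows from $|D_A|\le U'$. □

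The second expansion describes the size of a nonempty run. Let
$$F(\epsilon)=\mathbb E[(1-\epsilon)^M\mid M>0]=1-U(\epsilon)/q .$$

**Proposition 5.** We have $K\asymp\tau$ and $F(\epsilon)\le(1+cK\epsilon)^{-1}$ on $[0,1]$. For $\epsilon$ below a constant $\epsilon_1>0$,
$$1/F(\epsilon)=1+K\epsilon\,(1+O(\epsilon^\delta)).\tag{12}$$

*Proof.* Let $\epsilon\le\epsilon_0$. Let $w_t=\mu_t(g_tv_t)$, the probability that exactly one member of $\mathscr Y_t$ is marked. Then $w_1=U(\epsilon)$ and $w_\tau=\epsilon U'(\epsilon)$. We show that the product $x_tw_t$ is almost constant in $t$.

By (4) and (10), $w_t=a_tx_t(1+O(x_t))$. By the branching property,
$$w_t-w_{t+1}=\mathbb E_t[g_t(Y_0)\mathbb I(Z\ge2)].$$
Interpolating between the $L^2$ and $L^r$ bounds in (10) gives
$$\|g_t-a_t\|_{r/2}\le Ca_tx_t^{(\alpha-2)/2}\le Ca_tx_t^\delta .$$
Since $2/r+2/\alpha=1$, Hölder's inequality then gives $\mathbb E_t[|g_t(Y_0)-a_t|\binom Z2]\le Ca_tx_{t+1}^{2+\delta}$. By Proposition 2, $w_t-w_{t+1}=a_t(d_t+O(x_{t+1}^{2+\delta}))$.

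It follows that both $w_{t+1}/w_t$ and $x_t/x_{t+1}$ equal $1-d_t/x_{t+1}+O(x_{t+1}^{1+\delta})$. Thus
$$x_{t+1}w_{t+1}=x_tw_t\,(1+O(x_{t+1}^{1+\delta})).$$
By (5), $\sum_tx_t^{1+\delta}\le C\epsilon^\delta$. Multiplying over the levels, we obtain
$$m\epsilon^2U'(\epsilon)=U(\epsilon)^2(1+O(\epsilon^\delta)).\tag{13}$$

By (5) and (13), $U(\epsilon_0)\asymp1/\tau$ and $U'(\epsilon_0)\le C/\tau^2$. The function $U$ is increasing and concave, with $U(1)=q$. Hence $0\le q-U(\epsilon_0)\le C/\tau^2$. This gives $q\asymp1/\tau$, $K\asymp\tau$, and $1/U(\epsilon_0)-1/q=O(1)$.

Now integrate (13), as an equation for $(1/U)'$, from $\epsilon$ to $\epsilon_0$:
$$\frac1{U(\epsilon)}-\frac1q=\frac{1+O(\epsilon^\delta)}{m\epsilon}.$$
For small $\epsilon$ this is equivalent to (12). The global bound on $F$ follows from (12) and the monotonicity of $F$. □

### 3.4 Sampling from the Conditional Distribution

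**Theorem 1.** Under Assumptions 1 and 2, $K\asymp\tau$ and $|b(A)|\le C$. Uniformly in $\tau\ge2$, in measurable $A\subseteq B$, and in $k\ge2$,
$$\mathbb Q^{(1)}(A)-\mathbb Q(A)=-b(A)\frac{\ln\tau}{K}+O\Big(\frac1\tau\Big),\tag{14}$$
$$\mathbb Q^{(k)}(A)-\mathbb Q(A)=-\frac{b(A)}{(k-1)K}+O\Big(\frac1{(k\tau)^{1+\delta}}\Big).\tag{15}$$
In particular, the total variation bias is $O((\ln\tau)/\tau)$ for one nonempty run and $O(1/(k\tau))$ for $k\ge2$ nonempty runs.

*Proof.* Let $k\ge1$, and let $N$ be the total size of the $k$ nonempty runs. Since $1/N=\int_0^1(1-\epsilon)^{N-1}d\epsilon$, independence of the runs gives
$$\mathbb Q^{(k)}(A)-\mathbb Q(A)=\frac kq\int_0^1D_A(\epsilon)F(\epsilon)^{k-1}d\epsilon .$$
Use Proposition 4 and $U'=-qF'$, and integrate by parts with $F(1)=0$:
$$\mathbb Q^{(k)}(A)-\mathbb Q(A)=-b(A)\int_0^1F^k\,d\epsilon+O\Big(\int_0^1\epsilon^\delta F^k\,d\epsilon\Big).\tag{16}$$

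Put
$$\Phi_k(\epsilon)=\epsilon^\delta(1+cK\epsilon)^{-k}+kK\epsilon^{1+\delta}(1+cK\epsilon)^{-k-1},$$
with $c\le1$ small enough. By Proposition 5, both $\epsilon^\delta F^k$ and $|F^k-(1+K\epsilon)^{-k}|$ are at most $C\Phi_k$ on $[0,1]$. For the latter, use the mean value theorem when $\epsilon\le\epsilon_1$, and bound each term separately otherwise.

For $k=1$, we have $\Phi_1\le C\epsilon^{\delta-1}/K$ and $\int_0^1(1+K\epsilon)^{-1}d\epsilon=\ln(1+K)/K$. With $K\asymp\tau$, this proves (14).

For $k\ge2$, the two terms of $\Phi_k$ give beta integrals, and $\int_0^\infty\Phi_k\le C(kK)^{-1-\delta}$. Also $(1+K\epsilon)^{-k}\le\Phi_k$ for $\epsilon\ge1$, and $\int_0^\infty(1+K\epsilon)^{-k}d\epsilon=1/((k-1)K)$. This proves (15). □

**Corollary 1.** Let $\omega_n=nq(1-q)^{n-1}/(1-(1-q)^n)$. Under the same assumptions, uniformly in $n\ge1$, $\tau$, and $A$,
$$\mathbb Q_n(A)-\mathbb Q(A)=-\omega_n\,b(A)\frac{\ln\tau}{K}+O\Big(\frac1{n+\tau}\Big).$$

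*Proof.* The number $J$ of nonempty runs is binomial with parameters $n$ and $q$. We have $\mathbb Q_n=\mathbb E[\mathbb Q^{(J)}\mid J\ge1]$ and $\omega_n=\mathbb P[J=1\mid J\ge1]$. By Theorem 1, the remainder is $O(\tau^{-1}\mathbb E[1/J\mid J\ge1])$. This last expectation is at most 1. It is also at most $2\mathbb E[1/(J+1)]\le2/(nq)$, and $q\asymp1/\tau$. □

### 3.5 Discussion of the Bounds

For fixed $\tau$ and $k\to\infty$, the delta method gives the bias $-b(A)/(kK)$. Theorem 1 shows that for long runs this formula stays valid down to $k=2$, once $k$ is replaced by $k-1$.

The logarithm at $k=1$ has a simple source. The main integral in (16) is $\mathbb E[1/(N+1)]$. For one run, every dyadic range of sizes between 1 and $K$ contributes about $1/K$ to this expectation. A second nonempty run makes a small total size unlikely and removes the logarithm. By Corollary 1, increasing $n$ leaves the leading term unchanged as long as $n=o(\tau)$.

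Equation (12) implies that $M/K$, given $M>0$, converges in law to a standard exponential variable. The constant of Botev and L'Ecuyer (2020, Theorem 1) is $c_1=\sigma^2+\sigma\sqrt{1+\sigma^2}$, where $\sigma^2=\operatorname{Var}[M/K\mid M>0]$. By Fatou's lemma, $\liminf_{\tau\to\infty}c_1\ge1+\sqrt2$. So their bound, which needs no mixing assumption, cannot detect the decay in $\tau$.

The accuracy is paid for by the empty runs. One run takes $O(\tau)$ transitions on average, so obtaining a nonempty run takes $O(\tau^2)$.

## 4 THREE SIMPLE EXAMPLES

### 4.1 The Rates Are Attained

Take $Y$ uniform on $(0,1)$, $s=2$, $\mathbb P[Y\in B_t]=2^{-t}$, and a set $A$ with $\mathbb Q(A)=1/2$. For $t<\tau-1$, let $\kappa_t$ draw afresh from $\pi_t$. Let $\kappa_{\tau-1}$ draw afresh from $\pi_{\tau-1}$ with probability $1/2$. Otherwise, it redraws the state within its current cell of the partition $\{A,\,B_{\tau-1}\setminus A\}$. These kernels are reversible, and the assumptions hold with $L=2$ and $\lambda=1/2$.

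Given their number, the states at level $\tau-1$ are independent with law $\pi_{\tau-1}$. Only pairs of siblings therefore contribute to $b(A)$. The function $\kappa_{\tau-1}\mathbb I_B$ equals $3/4$ on $A$ and $5/12$ on $B\setminus A$, and each of these sets has $\pi_{\tau-1}$-probability $1/4$. Thus
$$b(A)=2\,\pi_{\tau-1}\big((\mathbb I_A-\tfrac12\mathbb I_B)\,\kappa_{\tau-1}\mathbb I_B\big)=\tfrac1{12}$$
for every $\tau$. Both orders in Theorem 1 are attained as $\tau\to\infty$.

### 4.2 The Bivariate Uniform Example

L'Ecuyer, Botev, and Kroese (2018) take $Y$ uniform on the unit square, $S(y)=\max(y_1,y_2)$, and $\gamma_t^2=1-s^{-t}$. Then $m_t=1/s$. We examine their two resampling schemes as $\tau$ grows.

*Symmetric resampling* redraws both coordinates, in random order, conditionally on staying in $B_t$. This kernel rarely changes which coordinate is large. However, the algorithm is invariant under exchange of the coordinates, so its total variation bias can be computed on unordered pairs.

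Say that a pair has type I or II according as one or both coordinates exceed $\gamma_t$, and put $\bar\gamma=1-\gamma_t$. After one sweep, the pair is uniform given its type. Its type is II with probability $(\bar\gamma+\bar\gamma^2)/2$ if it was I, and with probability $\bar\gamma^2$ if it was II. Hence (1) holds on unordered pairs with $\lambda=\bar\gamma(1-\bar\gamma)/2\le1/8$. By Theorem 1, the bias of one run tends to zero for every $s$.

*One-way resampling* never changes the second coordinate. Let $A=\{y_2>\gamma_\tau\}$, so that $\mathbb Q(A)\ge1/2$. When $y_2\le\gamma_1$, which has probability $\gamma_1$, the run is a GS run for $y_1$ alone with independent resampling. Proposition 5 applies to that run and gives $q\ge c/\tau$. A state in $A$ can be returned only by a run that starts in $A$, so $\mathbb Q_n(A)\le np/q$. The bias is therefore at least $1/2-Cn\tau p$. For fixed $n$, this lower bound tends to $1/2$.

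### 4.3 A Spectral Gap Alone Does Not Suffice

**Proposition 6.** Let $s^{-1/(2s)}<\lambda<1$. For every $\tau\ge2$ there is a problem with $m_t=1/s$, and kernels satisfying (1), for which the total variation bias of $\mathbb Q_1$ is at least a positive constant depending only on $s$ and $\lambda$.

*Proof.* Put $\eta=-2\ln\lambda$, so that $s\eta<\ln s$. Let $Y$ be standard exponential, $S(y)=y$, and $\gamma_t=t\ln s$. With probability $e^{-\eta}$, the kernel $\kappa_t$ moves $y$ up to $y+\eta$. Otherwise, it redraws the state from $\pi_t$ conditioned on $(\gamma_t,\gamma_t+\eta)$. This kernel preserves $\pi_t$. For centered $\phi$,
$$\operatorname{Var}_{\pi_t}(\kappa_t\phi)\le e^{-2\eta}\int\phi(y+\eta)^2\pi_t(dy)\le e^{-\eta}\pi_t(\phi^2),$$
which is (1).

After a redraw, a chain stays below $\gamma_t+s\eta<\gamma_{t+1}$. So only trajectories made entirely of upward moves can be returned. Such a trajectory gains less than $\ln s$ per level, so it is returned exactly when its final state exceeds $\gamma_\tau$.

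Generate the coin flips of all potential trajectories independently of $Y$. Let $W$ and $W'$ be the largest displacements of all-upward trajectories at levels $\tau$ and $\tau-1$, or $-\infty$ if there is none. Given the flips, $M>0$ has probability $e^{W-\gamma_\tau}$. Given also $M>0$, the overshoot $X=Y+W-\gamma_\tau$ is standard exponential.

Given the flips before the last level, with $W'$ finite, the event $G=\{W=W'+s\eta\}$ has probability at least $e^{-s\eta}$. Conditioning on $M>0$ can only increase this probability, since $G$ maximizes $W$. On $G$, each trajectory with displacement $W$ ends in an $s$th child, whose preceding sibling has displacement $W-\eta$.

Take $A=(\gamma_\tau+\eta,\infty)$, so that $\mathbb Q(A)=e^{-\eta}$. The selected state can be in $A$ only if $X>\eta$. On $G\cap\{\eta<X<2\eta\}$, at most half of the returned states are in $A$. Therefore
$$\mathbb Q(A)-\mathbb Q_1(A)\ge\tfrac12e^{-s\eta}(e^{-\eta}-e^{-2\eta}).\qquad\square$$

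## 5 CONCLUSION

With balanced levels and kernels satisfying Assumption 2, the bias of GS tends to zero as the event becomes rarer, even for a single nonempty run. We obtained its leading term for every number of nonempty runs, with remainders that are uniform over the target set. Some restriction on $\lambda$ in terms of $s$ is necessary. We have not determined the exact value of $\lambda$ at which the bias of one run stops vanishing. For $s=2$, it lies between $0.790$ and $2^{-1/4}\approx0.841$.
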